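# Two-Sample Testing in Low-Temperature Ising Models Is Nearly as Hard as Structure Learning, Even When Every Edge Changes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that two datasets are drawn from Ising models on $p$ nodes, with degrees at most $d$ and edge weights of magnitude in $[\alpha,\beta]$. We must decide whether the two networks agree or differ in at least $\Delta$ edges. Gangrade, Nazer and Saligrama proved a sample complexity lower bound of roughly $e^{2\beta d}/\Delta$, and asked whether the factor $1/\Delta$ is tight. For large $d$, $\beta d\ge C\log d$ and $p\ge4d$, we show that $\Omega(d^{-3}e^{4\beta(d-2)})$ samples are needed in total, even to tell identical ferromagnets from ferromagnets on edge-disjoint $d$-regular graphs. This is within a factor $\mathrm{poly}(d,e^\beta,1/\alpha)\log p$ of the cost of learning both networks. If also $p\ge d^3$, $\Delta\le(1-\eta)pd/2$ and $\alpha\le\eta\beta/16$ for a fixed $\eta>0$, then each dataset must have size $\Omega(d^{-3}e^{4\beta(d-2\Delta/p-6)}\log(2+p/\Delta))$. The exponent $4\beta(d-2\Delta/p)$ is optimal for detecting insertions into a known network.**

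***Keywords*—Ising Models, Two-Sample Testing, Change Detection, Minimax Lower Bounds, Loop Series**

## I. Introduction

An Ising model describes the dependencies among $p$ binary variables through a weighted graph, called its network structure. In structural change detection, one observes samples from two such models and asks whether their graphs differ. We study models with degrees at most $d$ and edge weights of magnitude between $\alpha$ and $\beta$.

The corresponding one-sample problem is structure learning. It can be solved with $\alpha^{-2}\mathrm{poly}(d)e^{O(\beta d)}\log p$ samples [4]–[6], and exponential dependence on $\beta d$ is unavoidable [4]. Learning both graphs and comparing them therefore gives a change detector. One would hope to do much better when the change is promised to be large, since evidence can then be pooled over many edges.

Gangrade, Nazer and Saligrama studied single-edge changes in [2], and changes of at least $\Delta$ edges in [1]. For $\Delta>d$, the low-temperature bound of [1] has order
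$$\Delta^{-1}e^{2\beta d(1-o(1))}\log(1+p/\Delta),$$
and that paper asks whether the factor $1/\Delta$ can be achieved or eliminated. The strongest subsequent bounds that we know of, by the same authors [3], have the form
$$\frac{e^{2\beta(d-3)}}{d^2\min(1,\alpha^2d^4)}\log\Big(1+\frac{Cp}{\Delta^2}\Big)$$
for $d\le \Delta\le cp$, with variants for larger changes. These remove the factor $1/\Delta$ below $\Delta\approx\sqrt p$. For fixed $\alpha,\beta,d$, they vanish once $\Delta\gg\sqrt p$. The authors attribute this to their use of disjoint small graphs, and conjecture that $p/\Delta^2$ should be $p^2/\Delta^2$.

In this paper we show that, at low temperature and large degree, no promise on the size of the change lowers the exponential cost of two-sample testing. Our bound on the total sample size has exponent $4\beta d$, which is the best possible. It does not decay with $p$ or $\Delta$, and it holds up to the largest possible change, $\Delta=pd$, when $2d$ divides $p$. Under additional conditions on the parameters, we also bound the smaller of the two datasets, which is the quantity considered in [1]. That bound has no factor $1/\Delta$, and for $\Delta\le p$ it has the logarithmic factor conjectured in [3].

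The proofs hide the change in a random expander. The closest earlier construction is the hidden random matching of Daskalakis, Dikkala and Kamath [7, Thm. 14], which is a high-temperature model with two-node components. Our models have long-range order, and their partition functions do not factorise. We control them with a truncated form of the loop series of Chertkov and Chernyak [8], using its positivity for ferromagnets [9]. Using expansion to isolate the ordered phases, and short cycles to control the partition function, is familiar from [10], [11]. We prove the estimates that we need directly.

*Notation:* We write $[1:p]=\{1,\dots,p\}$ and identify graphs with their edge sets. For an edge set $F$, $v(F)$ is the number of nodes it touches and $\mathrm{cc}(F)$ is the number of its connected components. The number of edges of a multigraph $\Gamma$ inside a node set $U$ is $E_\Gamma(U)$, and $\uplus$ denotes union with multiplicity. Total variation distance is $d_{\rm TV}$. The letters $c,C$ denote positive constants.

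## II. Problem Statement and Definitions

### A. Ising Models

The zero-field Ising model with parameter $\theta$ is the law
$$P(x)\propto\exp\Big(\sum_{u<v}\theta_{uv}x_ux_v\Big),\qquad x\in\{\pm1\}^p.$$
Its network structure $G(P)$ consists of the pairs with $\theta_{uv}\ne0$. The class $\mathcal I_{p,d}(\alpha,\beta)$ contains the models with maximum degree at most $d<p$ and $\alpha\le|\theta_{uv}|\le\beta$ on every edge.

### B. Change Detection

A detector $\phi$ receives $n_1$ samples from $P$ and $n_2$ samples from $Q$, all independent, and outputs $0$ or $1$. Following [1], the minimax risk of $\Delta$-change detection is
$$R_{\rm cd}(n_1,n_2)=\inf_\phi\Big[\sup_{G(P)=G(Q)}\mathbb P(\phi=1)+\sup_{|G(P)\triangle G(Q)|\ge\Delta}\mathbb P(\phi=0)\Big],$$
where $P,Q$ range over $\mathcal I_{p,d}(\alpha,\beta)$. Each graph has at most $pd/2$ edges, so we take $1\le\Delta\le pd$.

*Remark:* This null hypothesis allows the weights to change. Our lower bounds do not use that freedom, and they hold for the smaller null $P=Q$.

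## III. Main Results

Both lower bounds assume the low-temperature condition
$$d\ge C_0,\qquad \beta d\ge C_0\log d.\tag{1}$$

**Theorem 1.** *There are absolute constants $c,C_0>0$ such that the following holds. Assume (1), $p\ge4d$ and $\Delta\le 2d^2\lfloor p/(2d)\rfloor$. If*
$$n_1+n_2\le \frac{c}{d^3}\,e^{4\beta(d-2)},$$
*then $R_{\rm cd}(n_1,n_2)\ge0.9$. This remains true if every edge weight is known to equal $\beta$ and the two graphs are promised to be identical or edge-disjoint.*

**Theorem 2.** *For every $\eta\in(0,1)$ there are $c,C_0>0$ such that the following holds. Assume (1), $p\ge d^3$, $\alpha\le\eta\beta/16$ and $\Delta\le(1-\eta)pd/2$. If*
$$\min(n_1,n_2)\le\frac{c}{d^3}\,e^{4\beta(d-2\Delta/p-6)}\log\Big(2+\frac p\Delta\Big),$$
*then $R_{\rm cd}(n_1,n_2)\ge0.9$. This remains true if the law of the larger dataset is known and a change can only insert edges into its graph.*

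The next result shows that both exponents are correct in their respective settings. Put $\bar\alpha=\min(\alpha,1)$ and
$$\Pi=C\bar\alpha^{-2}d\,\big(\beta d+\log(p/\bar\alpha)\big),$$
where $C$ is a sufficiently large absolute constant.

**Theorem 3.** *Let $Q\in\mathcal I_{p,d}(\alpha,\beta)$ have unknown weights.*

*(a) The graph $G(Q)$ can be recovered with probability at least $0.99$ from $\lceil\Pi e^{4\beta d}\rceil$ samples.*

*(b) Let $G\subseteq G(Q)$ be known, and let $\Delta\le pd/2$. Then $\lceil\Pi e^{4\beta(d-2\Delta/p)}\rceil$ samples suffice to test $G(Q)=G$ against $|G(Q)\setminus G|\ge\Delta$, with each error probability at most $0.01$.*

*Comment:* The following heuristic explains Theorem 1. In a cold $d$-regular ferromagnet, a spin opposes the majority with probability about $e^{-2\beta d}$, whichever expander it lives on. The graph becomes visible only when two neighbours do so together, which has probability about $e^{-4\beta d}$. A tester who knows the graph can pool these events over its edges, as in the single-sample tests of [12]. A two-sample tester must pool over all pairs of nodes. Its signal and its noise then both grow linearly in $p$, so more nodes do not help.

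*Proof Strategy:* We construct three ensembles and deduce Theorems 1 and 2 from one proposition about them. The proposition is proved in Appendix A, and Theorem 3 in Appendix B.

A *random $k$-lift* is a random lift of $K_{k,k}$ in the sense of [13]. Divide a node set into $k$ left cells and $k$ right cells, all of equal size. Between each left cell and each right cell, place an independent uniform perfect matching. The resulting graph is simple, bipartite and $k$-regular.

Each ensemble uses $m\in[p/2,p]$ nodes. The other nodes are isolated and can be ignored. An ensemble consists of a revealed graph $H$, an independent hidden graph $M$, and a number $\delta\in(0,1]$. One of the two graphs, the *backbone*, is a random $D$-lift on $[1:m]$ with all weights equal to $\beta$.

- **Ensemble A (Theorem 1).** Let $D=d$, $m=2d\lfloor p/(2d)\rfloor$ and $\delta=1$. The graph $H$ is empty and $M$ is the backbone.

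- **Ensemble B (Theorem 2, $\Delta>p/100$).** Let $j=\lceil\Delta/p\rceil+1$, $D=d-2j$ and $\delta=1$. Let $m$ be the largest multiple of $8jD$ not exceeding $p$. The backbone is $H$. The graph $M$ consists of two independent random $2j$-lifts, one inside each side of $H$. In these lifts, edges between left cell $a$ and right cell $a'$ have sign $(-1)^{a+a'}$.

- **Ensemble C (Theorem 2, $\Delta\le p/100$).** Let $D=d-2$, and let $m$ be the largest multiple of $2D$ not exceeding $p$. The backbone is $H$. Let $\ell$ be the least even integer that is at least $\max(\Delta,\sqrt p)$, and put $\delta=4e\ell/m$. The graph $M$ is an $\ell$-cycle with alternating signs, placed in the left side of $H$ by a uniformly random injection.

In B and C, the positive and negative edges of $M$ have weights $\theta_+\in[\alpha,2\alpha]$ and $\theta_-\in[-2\alpha,-\alpha]$. Lemma 3 specifies these weights, together with a number $q\in(0,1/2)$. Let $\nu$ be the law of independent spins, each equal to $-1$ with probability $q$.

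Write $P_{H\cup M}\in\mathcal I_{p,d}(\alpha,\beta)$ for the Ising model on $H\cup M$. In B and C, let $P^\circ$ be the Ising model on $H$. In A, let $P^\circ$ be the law of a sample from $\nu$ multiplied by an independent uniform global sign.

**Proposition 4.** *In each ensemble, under the hypotheses on $p,d,\alpha,\beta,\Delta$ of the corresponding theorem,*
$$N\le c\,d^{-3}e^{4\beta(D-2)}\log(1+1/\delta)$$
*implies*
$$\mathbb E_H\,d_{\rm TV}\big(\mathbb E_M P_{H\cup M}^{\otimes N},\,(P^\circ)^{\otimes N}\big)\le\frac1{20}.$$

To apply this, recall that the risk is at least $1-d_{\rm TV}$ between any mixture of null laws and any mixture of alternative laws.

*Proof of Theorem 1.* Use Ensemble A with $N=n_1+n_2$. Let $\pi$ fix the left nodes and cyclically shift each right cell by one place. Cells have at least two nodes, and each left node has exactly one neighbour in each right cell. Hence $M$ and $\pi M$ are edge-disjoint, and differ in $md\ge\Delta$ edges.

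Take $(P,Q)=(P_M,P_M)$ under the null and $(P,Q)=(P_M,P_{\pi M})$ under the alternative. The null mixture is within $1/20$ of $(P^\circ)^{\otimes N}$. The alternative mixture is obtained from it by applying $\pi$ to the last $n_2$ samples. This operation preserves $(P^\circ)^{\otimes N}$, so the two mixtures are within $1/10$ of each other. ∎

*Proof of Theorem 2.* In Ensemble B we have $8jD\le d^2$, so
$$|M|=jm\ge\Delta+p-jd^2\ge\Delta.$$
In Ensemble C we have $|M|=\ell\ge\Delta$ and $1/\delta\ge c\sqrt{p/\Delta}$. In both ensembles,
$$D-2\ge d-2\Delta/p-6,\qquad \log(1+1/\delta)\ge c\log(2+p/\Delta).$$
Put $N=\min(n_1,n_2)$ and fix an $H$ for which the distance in Proposition 4 is at most $1/20$. Draw the larger dataset from $P^\circ$. Draw the smaller one from $P^\circ$ under the null and from $P_{H\cup M}$ under the alternative. The two mixtures are within $1/20$ of each other. ∎

### A. Remarks

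Consider the regime $d\to\infty$, $\beta d/\log d\to\infty$ and $\log(1/\bar\alpha)=o(\beta d)$.

1) For all $p$ and $\Delta$ allowed by Theorem 1, the total sample complexity lies between $e^{(4-o(1))\beta d}$ and $e^{(4+o(1))\beta d}\log p$. Replacing every edge and changing a single edge thus have the same exponential cost.

2) Suppose $p\ge d^3$ and $\alpha\le\beta/32$. Throughout the range $\Delta\le p/2$ discussed in [1], each dataset must have size at least $cd^{-3}e^{4\beta(d-7)}\log(2+p/\Delta)$. The factor $1/\Delta$ is therefore not tight. For $\Delta\le p^{1-a}$ with fixed $a>0$, the sample complexity is $e^{(4+o(1))\beta d}\log p$.

3) Under the hypotheses of Theorem 2, detecting $\Delta$ insertions into a known graph costs $e^{4\beta(d-2\Delta/p)+o(\beta d)}$, up to a factor $\log p$. Large insertions help because the original graph must leave degree unused, and so holds its spins less firmly. Rewiring has no such effect.

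### B. Comparison with Structure Learning Bounds

Theorems 1 and 3(a) differ by a factor $O(d^3e^{8\beta}\Pi)$, which is $\mathrm{poly}(d,e^\beta,1/\alpha)\log p$.

The benchmark used in [1] is instead [4, Thm. 3(a)], which is extended in [3, Thm. 2]. It asserts that $O(de^{2\beta d}\sinh^{-2}(\alpha/2)\log p)$ samples suffice when the weights are known. Theorem 1 is incompatible with that statement, and the following example confirms the discrepancy independently of our proofs.

Place $K_{d,d}$ on $2d$ nodes using two different bipartitions, with all weights equal to $\beta$. A configuration whose set of minus spins is $U$ has relative weight $e^{-2\beta|\partial U|}$, where $\partial U$ is the edge boundary. These weights agree in the two models when $U$ or its complement has at most one node. Every other $U$ has $|\partial U|\ge2d-2$. The two laws are therefore within $4^de^{-4\beta(d-1)}$ in total variation. For fixed $d\ge3$ and $\beta\to\infty$, they cannot be distinguished with $O(e^{2\beta d})$ samples. For this reason we use Theorem 3(a) as the benchmark.

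## IV. Discussion

At low temperature and large degree, learning and comparing the two graphs has the optimal exponent for the total sample size, whatever the size of the change. Three gaps remain. Our lower bounds do not capture the factor $\alpha^{-2}$ that appears in [3], and they need stronger parameter conditions than the bounds there. For $\Delta\ge p$, we do not determine how much of the factor $\log p$ is needed. Finally, when $\Delta$ is a constant fraction of $pd$ and deletions are allowed, we do not determine the exponent for the smaller dataset.

## Appendix A. Proof of Proposition 4

In Ensemble A set $\eta=1$. In all three ensembles, $\eta d/2\le D\le d$. Define
$$b=e^{4\beta},\quad \varepsilon=e^{-2\beta D},\quad \gamma=(\eta/1000)^2,\quad K=\gamma m,\quad \tau=\varepsilon^{K/10},\quad\zeta=10^{-4}.$$
Condition (1) gives $db\le\varepsilon^{-5/(\eta C_0)}$ and $m\ge d\ge C_0$. By taking $C_0$ large in terms of $\eta$, we may therefore assume that $D$ and $m$ are large, and that $Cdb\le\varepsilon^{-a}$ for any fixed $C,a>0$. We use this throughout.

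### A. Properties of the Random Graphs

**Lemma 1.** *For every set $F$ of node pairs,*
$$\mathbb P(F\subseteq H)\le(4ed/m)^{|F|},\qquad \mathbb P(F\subseteq M)\le\delta^{\mathrm{cc}(F)}(4ed/m)^{|F|}.$$

*Proof.* We use $s(s-1)\cdots(s-i+1)\ge(s/e)^i$ for $i\le s$. A uniform matching between cells of size $s$ thus contains $i$ prescribed pairs with probability at most $(e/s)^i$. All our lifts have $s\ge m/(4d)$, which proves the claims for lifts.

For the cycle in Ensemble C, each component of $F$ has at most $2\ell$ placements along the cycle. Hence
$$\mathbb P(F\subseteq M)\le(2\ell)^{\mathrm{cc}(F)}(2e/m)^{v(F)}.$$
If $F$ is a union of disjoint paths, then $v(F)=|F|+\mathrm{cc}(F)$, and the bound equals $\delta^{\mathrm{cc}(F)}(2e/m)^{|F|}$. The only other case of positive probability is an $\ell$-cycle. There the bound is at most $\delta m(2e/m)^\ell$, and $m\le\ell^2\le2^\ell$. ∎

Call $(H,M)$ *expanding* if both of the following hold.

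- (i) $E_H(U)\le D|U|/60$ and $E_M(U)\le D|U|/60$ whenever $|U|\le2K$.
- (ii) At least $D|U|/4$ backbone edges leave $U$ whenever $K<|U|\le m/2$.

**Lemma 2.** *The pair $(H,M)$ is expanding with probability at least $1-\zeta$.*

*Proof.* Fix $U$ of size $u$. In a random $k$-lift on $m'$ nodes, $E(U)$ is a sum of independent hypergeometric variables, with total mean at most $\mu=ku^2/(2m')$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial [14, Thm. 4]. Chernoff's bound therefore gives
$$\mathbb P(E(U)\ge t)\le e^{-\mu}(e\mu/t)^t\qquad(t\ge\mu).$$
The same holds with $\mu$ replaced by any larger number that is at most $t$.

There are at most three lifts, and each has $\mu\le du^2/m$. For (i), take $t=Du/120$. If $u\le2K$, then $e\mu/t\le240eu/(\eta m)\le\sqrt{u/m}$. The failure probability for each lift is thus at most
$$\sum_{1\le u\le2K}(em/u)^u(u/m)^{Du/240}\le\sum_{u\ge1}\big(e(2\gamma)^{D/240-1}\big)^u\le\zeta/4.$$
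The cycle in Ensemble C satisfies (i) deterministically.

For (ii), take $\mu=Du/4$ and $t=3Du/8$ in the backbone. A union bound gives failure probability at most $2^me^{-DK/40}\le\zeta/4$. Outside this event, the number of edges leaving $U$ is $Du-2E(U)\ge Du/4$. ∎

### B. A Common Product Reference

Put $\psi_u=\mathbf 1\{x_u=-1\}-q$, so that $\mathbb E_\nu\psi_u=0$. The next lemma writes all the models of an ensemble relative to the same $\nu$. In the language of [8], they share a belief propagation fixed point.

**Lemma 3.** *One can choose $0<q\le2\varepsilon$, weights $\theta_\pm$ with $\alpha\le\pm\theta_\pm\le2\alpha$, and coefficients $r_{uv}$ depending only on the type of the edge (backbone, positive or negative), such that*
$$P_\Gamma(x)\propto\nu(x)\prod_{uv\in\Gamma}(1+r_{uv}\psi_u\psi_v).\tag{2}$$
*This holds for $\Gamma=H\cup M$, and in B and C also for $\Gamma=H$. All factors are positive, $|r_{uv}|\le b-1$, and $r_{uv}>0$ on the backbone.*

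*Proof.* For $|t|\le\beta$ and $0<q\le2\varepsilon$, set
$$r=\frac{e^{4t}-1}{(1-q)^2-e^{4t}q^2},\qquad g=1-\frac{q(e^{4t}-1)}{1-2q}.$$
Let $\kappa_i$ be the value of $1+r\psi_u\psi_v$ when $i$ of the two spins equal $-1$. Direct calculation gives $\kappa_0>0$ and $\kappa_0:\kappa_1:\kappa_2=1:g:e^{4t}$. Hence
$$1+r\psi_u\psi_v\propto\exp\big(\theta x_ux_v-t(x_u+x_v)\big),\qquad \theta=\theta(t,q):=t-\tfrac12\log g.\tag{3}$$
The difference $\theta-t$ has the sign of $t$, and
$$|\theta-t|\le|1-g|\le3\varepsilon b\min(1,4|t|).\tag{4}$$

Let $t$ range over $[\beta-(\log2)/(2D),\beta]$, and put $q(t)=1/(1+e^{2Dt})\le2\varepsilon$. By (4), $\theta(t,q(t))$ is below $\beta$ at the left endpoint. It is above $\beta$ at the right endpoint. Choose $t_0$ at which it equals $\beta$, and set $q=q(t_0)$. Then $\nu(x)\propto\exp(Dt_0\sum_u x_u)$.

Use $t=t_0$ on backbone edges. Use $t=\pm\alpha$ on signed edges, and define $\theta_\pm=\theta(\pm\alpha,q)$. These weights lie in the required intervals by (4). Every node has $D$ backbone edges and equally many positive and negative edges. The linear terms in (3) therefore cancel the field of $\nu$ exactly, which proves (2).

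On the backbone, $r=\kappa_0\kappa_2-\kappa_1^2=\kappa_1^2(b-1)$ with $0<\kappa_1\le1$. On signed edges, $|r|\le2(e^{4\alpha}-1)\le b-1$. ∎

Let $\mathcal A$ be the set of configurations with at most $K$ minus spins. For any multigraph $\Gamma$ made of edges of these three types, define
$$Z(\Gamma)=\mathbb E_\nu\Big[\mathbf 1_{\mathcal A}\prod_{uv\in\Gamma}(1+r_{uv}\psi_u\psi_v)\Big].$$
Let $\mu_\Gamma$ be the probability law whose density with respect to $\nu$ is the integrand divided by $Z(\Gamma)$. Let $\bar\mu_\Gamma$ be the law of a sample from $\mu_\Gamma$ multiplied by an independent uniform global sign.

**Lemma 4.** *If $(H,M)$ is expanding, then $d_{\rm TV}(P_{H\cup M},\bar\mu_{H\cup M})\le\tau$ and $d_{\rm TV}(P^\circ,\bar\mu_H)\le\tau$.*

*Proof.* Consider an Ising model $P_\Gamma$ from Lemma 3. By (2) and spin-flip symmetry, $\bar\mu_\Gamma$ is $P_\Gamma$ conditioned on $\mathcal A\cup(-\mathcal A)$.

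Negative edges occur only in B and C, where their total magnitude at a node is at most $\alpha d\le\beta D/8$. By (ii), the total weight of the edges leaving $U$ is therefore at least $\beta D|U|/8$ whenever $K<|U|\le m/2$. The configuration with minus set $U$ has probability at most $\varepsilon^{|U|/8}$, as does its negation. So the conditioning removes mass at most $2^{m+1}\varepsilon^{K/8}\le\tau$.

For $P^\circ$ in Ensemble A, use $\nu(\mathcal A^c)\le2^mq^K\le\tau$. ∎

### C. The Truncated Loop Series

Let $M'$ be an independent copy of $M$. In Lemmas 5 and 6, $\Gamma$ is either $H\uplus M$ or $H\uplus M\uplus M'$, and each pair $(H,M)$ or $(H,M')$ involved is assumed to be expanding. Then $\Gamma$ has degrees at most $2d$ and edge multiplicities at most two. By (i),
$$b^{E_\Gamma(U)}\le b^{D|U|/20}=\varepsilon^{-|U|/10}\qquad(|U|\le2K).\tag{5}$$
For $F\subseteq\Gamma$, put
$$\chi_F=\prod_{uv\in F}r_{uv}\psi_u\psi_v,\qquad w(F)=\mathbb E_\nu\chi_F,\qquad \widetilde Z(\Gamma)=\sum_{F\subseteq\Gamma:\ v(F)\le2K}w(F).$$
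The quantity $Z$ truncates the spin configurations, while $\widetilde Z$ truncates the edge sets. The two nearly agree.

**Lemma 5.** *We have $|Z(\Gamma)-\widetilde Z(\Gamma)|\le\tau$, and likewise with $H$ in place of $\Gamma$.*

*Proof.* Expanding the product gives
$$Z-\widetilde Z=\sum_{v(F)>2K}\mathbb E_\nu[\mathbf 1_{\mathcal A}\chi_F]-\sum_{v(F)\le2K}\mathbb E_\nu[\mathbf 1_{\mathcal A^c}\chi_F].$$
Since $|\chi_F|\le(b-1)^{|F|}$, the second sum has magnitude at most
$$\nu(\mathcal A^c)\sum_{|U|\le2K}b^{E_\Gamma(U)}\le4^m(2\varepsilon)^K\varepsilon^{-K/5}\le\tau/2.$$

For the first sum, fix a configuration whose minus set $S$ has $|S|\le K$. Call an edge *outer* if it has an endpoint outside $S$. There are at most $md$ outer edges, and each has $|r_{uv}\psi_u\psi_v|\le bq$. If $v(F)>2K$, then $F$ contains more than $K/2$ outer edges. With $\lambda=1/(dbq)\ge1$, it follows that
$$\sum_{v(F)>2K}|\chi_F|\le\lambda^{-K/2}\,b^{E_\Gamma(S)}(1+\lambda bq)^{md}\le(2db\varepsilon)^{K/2}\varepsilon^{-K/10}e^m\le\tau/2.$$
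The same estimates apply to $H$. ∎

Call the edges of $M$ and $M'$ *hidden*. A *tadpole* is a cycle with one pendant path, possibly empty, such that at least one of its edges is hidden. Two parallel edges count as a cycle. A tadpole with $k$ nodes has $k$ edges. Set
$$\omega_2=9db^2\varepsilon^2,\qquad\omega_k=\varepsilon^{4k/5}\quad(k\ge3).$$
For any realisation of $\Gamma$, expanding or not, define
$$Y(\Gamma)=\max_{\mathcal T}\sum_{T\in\mathcal T}v(T)\,\omega_{v(T)},$$
where $\mathcal T$ ranges over families of node-disjoint tadpoles in $\Gamma$, including the empty family.

**Lemma 6.** *We have $Z(\Gamma)/Z(H)\le e^{Y(\Gamma)+3\tau}$. If $Y(\Gamma)\le1$, then also $Z(\Gamma)/Z(H)\ge1-2Y(\Gamma)-2\tau$.*

*Proof.* By independence,
$$w(F)=\prod_{uv\in F}r_{uv}\prod_u\mathbb E_\nu\psi_u^{\deg_F(u)}.$$
Here $\mathbb E_\nu\psi_u=0$, and $0\le\mathbb E_\nu\psi_u^k\le q$ for $k\ge2$. Thus $w$ is multiplicative over components, vanishes if $F$ has a node of degree one, and satisfies $|w(F)|\le(b-1)^{|F|}q^{v(F)}$. It is nonnegative on subsets of $H$, so $\widetilde Z(H)\ge w(\emptyset)=1$.

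Call $F$ a *loop* if it is nonempty and connected, has minimum degree at least two, and has at most $2K$ nodes. The loops with node set $U$ have total absolute weight at most $b^{E_\Gamma(U)}q^{|U|}$. A given node lies in at most $2d$ connected sets of size two, and in at most $(2d)^{2i}$ connected sets of size $i$.

Two-node loops through a given node therefore contribute at most $8db^2\varepsilon^2$. By (5), loops through it with at least $k\ge3$ nodes contribute at most
$$\sum_{i\ge k}(8d^2\varepsilon^{9/10})^i\le\varepsilon^{4k/5}.$$
So, for every $k\ge2$, the loops through a given node that have at least $k$ nodes have total absolute weight at most $\omega_k$.

Let $W$ be the total absolute weight of the loops containing a hidden edge. We claim that $W\le Y(\Gamma)$. Each such loop contains a tadpole: start along a hidden edge, never reverse the edge just used, and stop at the first repeated node. Now choose a maximal node-disjoint family of tadpoles greedily, in order of increasing size. Every loop $F$ counted by $W$ meets a chosen tadpole $T$ with $v(T)\le v(F)$. The loops assigned to $T$ in this way have total absolute weight at most $v(T)\omega_{v(T)}$. This proves the claim.

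Split each $F\subseteq\Gamma$ into the components that lie in $H$ and those that contain a hidden edge. Multiplicativity, together with nonnegativity on $H$, gives
$$|\widetilde Z(\Gamma)-\widetilde Z(H)|\le\widetilde Z(H)(e^W-1).$$
Write $Y=Y(\Gamma)$. By Lemma 5 and $\widetilde Z(H)\ge1$,
$$2-e^Y-\tau\le\frac{Z(\Gamma)}{\widetilde Z(H)}\le e^Y+\tau,\qquad 1-\tau\le\frac{Z(H)}{\widetilde Z(H)}\le1+\tau.$$
Both assertions follow, using $e^Y\le1+2Y$ for $Y\le1$. ∎

### D. An Exponential Moment Bound

The next estimate is where the dependence on the number of nodes cancels. Define
$$\Lambda=\sum_{k\ge2}k^2(12ed)^k\omega_k.$$
The term $k=2$ dominates, and
$$\varepsilon^2\le\Lambda\le Cd^3b^2\varepsilon^2=Cd^3e^{-4\beta(D-2)}.\tag{6}$$

**Lemma 7.** *For every $N\ge0$, without any conditioning on the graphs,*
$$\mathbb E\,e^{NY(H\uplus M\uplus M')}\le\exp\big(\delta(e^{N\Lambda}-1)\big).$$

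*Proof.* A possible tadpole on $k$ nodes is specified by a sequence of $k$ nodes, the position at which its cycle closes, and an assignment of each edge to $H$, $M$ or $M'$. There are at most $k(3m)^k$ choices.

Fix a node-disjoint family $\mathcal T$ of possible tadpoles. Each member contributes at least one component to the edges assigned to $M$ or to those assigned to $M'$. By Lemma 1 and independence, the family is present with probability at most $\prod_{T\in\mathcal T}\delta(4ed/m)^{v(T)}$.

Expanding the product over a family that attains $Y$ shows that
$$e^{NY}\le\sum_{\mathcal T\text{ present}}\ \prod_{T\in\mathcal T}\big(e^{Nv(T)\omega_{v(T)}}-1\big).$$
Take expectations and then drop the disjointness requirement. This gives
$$\mathbb Ee^{NY}\le\exp\Big(\delta\sum_{k\ge2}k(12ed)^k\big(e^{Nk\omega_k}-1\big)\Big).$$
To finish, use $\sum_k a_k(e^{y_k}-1)\le e^{\sum_ka_ky_k}-1$, which holds for $a_k\ge1$ and $y_k\ge0$. ∎

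### E. The Second Moment

By (6), a small enough $c$ in Proposition 4 ensures that $N\Lambda\le\zeta^2\log(1+1/\delta)$. Since $(1+1/\delta)^{\zeta^2}\le1+\zeta^2/\delta$, Lemma 7 gives
$$\mathbb E\,e^{NY(H\uplus M\uplus M')}\le e^{\zeta^2}.\tag{7}$$
Also, $N\tau\le\varepsilon^{K/10-2}\log(1+m)\le\zeta$.

Call $(H,M)$ *good* if it is expanding and $NY(H\cup M)\le\zeta$. As $Y$ is increasing in the edge set, (7) and Jensen's inequality give $\mathbb E[NY(H\cup M)]\le\zeta^2$. By Markov's inequality and Lemma 2, the pair is good with probability at least $1-2\zeta$. For a good pair, Lemma 6 gives
$$\big(Z(H\cup M)/Z(H)\big)^N\ge1-4\zeta.\tag{8}$$

Given $H$, draw $X^{(1)},\dots,X^{(N)}$ independently from $\mu_H$, and set
$$f_M=\frac{d\mu_{H\cup M}}{d\mu_H},\qquad L=\mathbb E_M\Big[\mathbf 1\{(H,M)\text{ good}\}\prod_{i=1}^Nf_M(X^{(i)})\Big].$$
Averaging over $H$ and the samples gives $\mathbb EL\ge1-2\zeta$. Moreover,
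$$\mathbb E_{\mu_H}[f_Mf_{M'}]=\frac{Z(H\uplus M\uplus M')}{Z(H)}\cdot\frac{Z(H)}{Z(H\cup M)}\cdot\frac{Z(H)}{Z(H\cup M')}.$$
Lemma 6, (7) and (8) now yield
$$\mathbb EL^2\le(1-4\zeta)^{-2}e^{3\zeta+\zeta^2}\le1+12\zeta,$$
so $\mathbb E(L-1)^2\le16\zeta$. The likelihood ratio of the full mixture is at least $L$. Therefore
$$\mathbb E_H\,d_{\rm TV}\big(\mathbb E_M\mu_{H\cup M}^{\otimes N},\mu_H^{\otimes N}\big)\le\mathbb E(1-L)_+\le4\sqrt\zeta.$$

Multiplying each sample by an independent uniform sign cannot increase this distance. By Lemmas 2 and 4, replacing $\bar\mu_{H\cup M}$ and $\bar\mu_H$ by $P_{H\cup M}$ and $P^\circ$ then adds at most $2(N\tau+\zeta)\le4\zeta$. Since $4\sqrt\zeta+4\zeta<1/20$, Proposition 4 follows. ∎

## Appendix B. Proof of Theorem 3

We apply the standard Hellinger analysis of maximum likelihood over a finite set (see, e.g., [15]) to the conditional law of each spin.

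Let $\mathsf p_y(x)=e^{xy}/(2\cosh y)$ for $x=\pm1$, and let
$$h^2(y,z)=1-\sum_x\sqrt{\mathsf p_y(x)\mathsf p_z(x)}$$
be the squared Hellinger distance. Using $1-a\ge(1-a^2)/2$, we obtain
$$h^2(y,z)\ge\frac{\sinh^2((y-z)/2)}{2\cosh y\cosh z}\ge\frac18\big(1-e^{-|y-z|}\big)^2e^{-2|z|}.\tag{9}$$

Let $n$ be the sample size, and let $\theta_u=(\theta_{uv})_{v\ne u}$ be the true weights at $u$. Let $\mathcal N_u$ be the set of vectors indexed by $v\ne u$ that have at most $d$ nonzero entries, each a multiple of $1/(nd)$ in $[-\beta,\beta]$. Then $|\mathcal N_u|\le(p(2\beta nd+1))^d$. Define $J=\log(100p|\mathcal N_u|)$ and
$$\mathsf L_u(\vartheta)=\sum_{i=1}^n\log\mathsf p_{\langle\vartheta,X^{(i)}\rangle}(X_u^{(i)}),\qquad \rho_u(\vartheta)=\mathbb E_Q\,h^2\big(\langle\theta_u,X\rangle,\langle\vartheta,X\rangle\big).$$

We have $\mathbb E\exp\big((\mathsf L_u(\vartheta)-\mathsf L_u(\theta_u))/2\big)=(1-\rho_u(\vartheta))^n$. By Markov's inequality and a union bound, with probability at least $0.99$,
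$$\mathsf L_u(\vartheta)\le\mathsf L_u(\theta_u)-2n\rho_u(\vartheta)+2J\quad\text{for all $u$ and all }\vartheta\in\mathcal N_u.\tag{10}$$
We work on this event. Rounding $\theta_u$ towards zero gives $\bar\theta_u\in\mathcal N_u$, whose support lies in that of $\theta_u$. Since $\|\bar\theta_u-\theta_u\|_1\le1/n$ and $y\mapsto\log\mathsf p_y(x)$ is $2$-Lipschitz,
$$\mathsf L_u(\bar\theta_u)\ge\mathsf L_u(\theta_u)-2.\tag{11}$$

For $0\le d'\le d$ and $n=\lceil\Pi e^{4\beta d'}\rceil$, the definition of $\Pi$ ensures that
$$n\,(1-e^{-\alpha/2})^2e^{-4\beta d'}>256(J+1).\tag{12}$$
Indeed, $J=O\big(d(\beta d+\log(p/\bar\alpha)+\log C)\big)$, where $C$ is the constant in $\Pi$.

*Part (a).* Let $\hat\theta_u$ maximise $\mathsf L_u$ over $\mathcal N_u$. By (10) and (11), $n\rho_u(\hat\theta_u)\le J+1$.

Suppose that $\vartheta\in\mathcal N_u$ has $|\vartheta_v-\theta_{uv}|\ge\alpha/2$ for some $v$. Condition on all spins except $X_u$ and $X_v$. For at least one value of $X_v$, we have $|\langle\vartheta-\theta_u,X\rangle|\ge\alpha/2$. That value has conditional probability at least $e^{-2\beta d}/2$. By (9),
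$$\rho_u(\vartheta)\ge\tfrac1{16}(1-e^{-\alpha/2})^2e^{-4\beta d}.$$
By (12) with $d'=d$, such a vector cannot be $\hat\theta_u$. Thresholding the magnitudes of the estimated weights at $\alpha/2$ therefore recovers the graph.

*Part (b).* Let $\mathcal N_u^G\subseteq\mathcal N_u$ consist of the vectors supported on the neighbours of $u$ in $G$. Declare a change if, for some $u$,
$$\max_{\mathcal N_u}\mathsf L_u-\max_{\mathcal N_u^G}\mathsf L_u>2J+2.$$
Under the null, $\bar\theta_u\in\mathcal N_u^G$, so (10) and (11) show that no change is declared.

Under the alternative, let $a_u$ be the number of inserted edges at $u$, and let $\Delta'\ge\Delta$ be their total number. Then
$$\sum_{uv\text{ inserted}}(a_u+a_v)=\sum_ua_u^2\ge4\Delta'^2/p.$$
Hence some inserted edge $uv$ has $\deg_G(u)+\deg_G(v)\le2d-4\Delta/p$. Put $s_u=e^{-2\beta\deg_G(u)}$ and $s_v=e^{-2\beta\deg_G(v)}$, so that $s_us_v\ge e^{-4\beta(d-2\Delta/p)}$.

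Take any $\vartheta\in\mathcal N_u^G$ and $\vartheta'\in\mathcal N_v^G$, and condition on all spins except $X_u$ and $X_v$. Because $uv\notin G$, this fixes both candidate fields $\langle\vartheta,X\rangle$ and $\langle\vartheta',X\rangle$. There are two cases.

- Some value of $X_v$ has conditional probability at most $s_v/8$. The candidate law at $v$ gives that value probability at least $s_v/2$. By convexity of the squared Hellinger distance, the conditional contribution to $\rho_v(\vartheta')$ is at least $\frac12(\sqrt{s_v/2}-\sqrt{s_v/8})^2=s_v/16$.

- Both values of $X_v$ have conditional probability above $s_v/8$. The two corresponding true fields at $u$ differ by at least $2\alpha$, so one of them is at least $\alpha$ from the candidate field. By (9), the conditional contribution to $\rho_u(\vartheta)$ is at least $(1-e^{-\alpha})^2s_us_v/64$.

Averaging over the conditioning and then minimising gives
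$$\min_{\mathcal N_u^G}\rho_u+\min_{\mathcal N_v^G}\rho_v\ge\tfrac1{64}(1-e^{-\alpha})^2e^{-4\beta(d-2\Delta/p)}.$$
By (12) with $d'=d-2\Delta/p$, one of these minima exceeds $2(J+1)/n$. At that node, (10) and (11) give a likelihood gap larger than $2J+2$, so a change is declared. ∎

## References

[1] A. Gangrade, B. Nazer, and V. Saligrama, "Two-sample testing can be as hard as structure learning in Ising models: Minimax lower bounds," in *Proc. IEEE ICASSP*, 2018.

[2] A. Gangrade, B. Nazer, and V. Saligrama, "Lower bounds for two-sample structural change detection in Ising and Gaussian models," in *Proc. Allerton Conference*, 2017.

[3] A. Gangrade, B. Nazer, and V. Saligrama, "Limits on testing structural changes in Ising models," in *Advances in Neural Information Processing Systems*, 2020. arXiv:2011.03678.

[4] N. P. Santhanam and M. J. Wainwright, "Information-theoretic limits of selecting binary graphical models in high dimensions," *IEEE Transactions on Information Theory*, vol. 58, no. 7, 2012. arXiv:0905.2639.

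[5] M. Vuffray, S. Misra, A. Lokhov, and M. Chertkov, "Interaction screening: Efficient and sample-optimal learning of Ising models," in *Advances in Neural Information Processing Systems*, 2016.

[6] A. Klivans and R. Meka, "Learning graphical models using multiplicative weights," in *Proc. IEEE FOCS*, 2017.

[7] C. Daskalakis, N. Dikkala, and G. Kamath, "Testing Ising models," *IEEE Transactions on Information Theory*, vol. 65, 2019. arXiv:1612.03147.

[8] M. Chertkov and V. Y. Chernyak, "Loop series for discrete statistical models on graphs," *Journal of Statistical Mechanics*, P06009, 2006.

[9] E. B. Sudderth, M. J. Wainwright, and A. S. Willsky, "Loop series and Bethe variational bounds in attractive graphical models," in *Advances in Neural Information Processing Systems*, 2007.

[10] M. Jenssen, P. Keevash, and W. Perkins, "Algorithms for #BIS-hard problems on expander graphs," *SIAM Journal on Computing*, vol. 49, 2020.

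[11] T. Helmuth, M. Jenssen, and W. Perkins, "Finite-size scaling, phase coexistence, and algorithms for the random cluster model on random graphs," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 59, 2023.

[12] G. Bresler and D. Nagaraj, "Optimal single sample tests for structured versus unstructured network data," in *Proc. Conference on Learning Theory*, 2018.

[13] A. Amit and N. Linial, "Random graph coverings I: General theory and graph connectivity," *Combinatorica*, vol. 22, 2002.

[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, 1963.

[15] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Transactions on Information Theory*, vol. 37, 1991.
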